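# Capacity and Delay Limits of Spectrum Aggregation over Dependently Sited Poisson Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary user who can hand over among $N$ cellular bands is in outage only when all of them fail. Chen et al. evaluated the resulting capacity-delay tradeoff for bands whose base stations (BSs) form independent Poisson processes. We keep every band exactly Poisson and determine how much can be gained by choosing the dependence between bands. The setting is a slotted, interference-limited downlink with identical bands, Rayleigh fading and path loss exponent 4.

No dependence brings the mean outage probability below $e^{-N\mathcal E}$, where $\mathcal E$ is explicit. For target rates of at least 1 bit/s/Hz, we construct a stationary layout whose outage probability is at most $e^{-N\mathcal E+O(\ln^8N)}$ at every point of the plane. Nearly matching delay bounds follow for static users of bounded local density, whose mean delay under independent siting is infinite. When $N\to\infty$ and the user-BS density ratio is $o(N)$, the best dependence raises the maximum saturated throughput by $4\log_2(\arcsin\sqrt\Omega/\sqrt\Omega)+o(1)$ bit/s per Hz of one band. Here $\Omega$ is the probability that a BS is free of primary traffic.

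## I. Introduction

Cellular networks have spare capacity that can carry delay-tolerant secondary traffic. Spectrum aggregation makes this capacity easier to reach, because a user who finds one band busy or weak can try another. Chen et al. [1] quantified the benefit by combining a queueing model with the Poisson point process (PPP) model of [2]. To make the analysis tractable, they took the BS layouts of different bands to be independent. Their capacity and delay formulas rest on the resulting product of per-band outage probabilities. The Poisson model of each band does not imply this independence, so we ask how far the results of [1] can be improved without changing the law of any single band.

Coverage and capacity have been studied under two kinds of dependence. Models of carrier aggregation and infrastructure sharing keep Poisson marginals and co-locate some or all BSs [3]–[5], which makes the bands positively dependent. Models that place one tier in the coverage holes of another are negatively dependent, but the added tier is no longer Poisson [6], [7]. Dependent pairs of PPPs are also classical in spatial statistics [8]. To our knowledge, the best multi-band performance compatible with Poisson marginals has not been determined.

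Delay is more sensitive to the layout than capacity is. In the one-band model used here, the mean local delay is infinite at signal-to-interference ratio (SIR) thresholds of 0 dB or more [9]. Static Poisson networks also offer no stability guarantee common to all locations [10]. The known remedies include mobility, which is invoked in [1] and analyzed in [10], and spatial regulation of the transmitters [11], [12], which excludes the PPP.

For real random variables, optimization over dependence with fixed marginals is well developed. Complete mixability concerns couplings that make a sum constant [13], and such couplings give sharp outage bounds for dependent fading at one receiver [14]. A cellular layout is harder to design because one coupling must work at all locations at once. Every band contains arbitrarily large holes and clusters, and every BS affects the SIR throughout the plane.

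This paper constructs such a coupling. In the model of Section II, we make the following contributions.

- We determine the optimal outage exponent for SIR thresholds $\theta\ge1$. A lower bound for the *average* location is attained at the *worst* location, up to a term in the exponent that is polylogarithmic in $N/\sqrt\theta$.
- For $\theta\ge1$ and static users of bounded local density, we determine the capacity-delay tradeoff to the same accuracy, including the interaction between queues. At low load, two Poisson bands already suffice to bound the mean delay of all users, whereas no number of independent bands does.
- For user-BS density ratios $o(N)$, we determine the maximum saturated throughput up to an additive $o(1)$, under both independent and optimal siting.

Section II gives the model and Section III the coupling tools. Sections IV and V treat the tradeoff and the capacity limit. Section VI evaluates the bounds and Section VII concludes. The two longer proofs are in the appendices.

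## II. System Model

### A. Secondary access protocol

We use a slotted version of the model in [1], with $N$ bands of bandwidth $W$. Secondary transmissions have a fixed rate $R$, which requires an SIR of $\theta=2^{R/W}-1$. Each slot proceeds as follows.

- Step 1: Each user is linked to its nearest BS in each band.
- Step 2: Each BS is vacant, that is, free of primary traffic, with probability $\Omega\in(0,1]$.
- Step 3: A link is *usable* if its BS is vacant and its SIR is at least $\theta$.
- Step 4: A scheduler selects usable links, at most one per user and one per BS. Each selected link can deliver one packet.

Vacancies and fading gains are independent across BSs, links and slots. BSs of different bands count as different even if they share a site.

Our converse bounds allow any scheduler. For achievability, we call a scheduler *greedy with range $b$* if it selects an inclusion-maximal matching among the usable links of length at most $b$ that lead to backlogged users. Letting users try one band after another over such links, as in [1], gives a greedy scheduler.

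### B. Spatial interference model

A *joint layout* is a random tuple $(\Phi_1,\dots,\Phi_N)$ whose law is invariant under common translations and in which each $\Phi_n$ is a planar PPP of intensity $\lambda_b$. User locations are independent of the layout.

All BSs transmit constantly with equal power. Noise is neglected, fading is Rayleigh, and the path loss exponent is 4. Let $r_1\le r_2\le\cdots$ be the distances from $x$ to a configuration $\phi$. The coverage probability given $\phi$ is [9]

$$P(x,\phi)=\prod_{j\ge2}\left(1+\theta r_1^4/r_j^4\right)^{-1}.\tag{1}$$

Define

$$f(x,\phi)=-\ln\big(1-\Omega P(x,\phi)\big),\qquad F_b(x)=\sum_{n=1}^N f(x,\Phi_n)\,\mathbf 1\{r_1(x,\Phi_n)\le b\}.\tag{2}$$

Given the layout, a user at $x$ has no usable link with probability $\rho_o(x)=e^{-F_\infty(x)}$. We call this the outage probability. For a PPP $\Phi$, put

$$\mathcal E=\mathcal E(\theta,\Omega)=\mathbb E f(0,\Phi).\tag{3}$$

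Under independent siting,

$$\mathbb E\rho_o(x)=(1-\Omega p)^N,\qquad p=\mathbb EP(0,\Phi)=\frac1{1+\sqrt\theta\arctan\sqrt\theta}.\tag{4}$$

This is [1, Lemma 2] without contention. By strict convexity, $\mathcal E>-\ln(1-\Omega p)$.

### C. Temporal queuing model

Buffers start empty. At the end of each slot, each user receives an independent batch of packets distributed as $X$. We assume $\mathbb EX^2<\infty$ and write $\mathbb EX=\rho_s=C/R>0$, where $C$ is the per-user throughput.

For a static user at $x$, the mean packet delay $\bar D(x)$ is defined by Little's law. It is the upper limit of the time-averaged expected backlog, given all locations, divided by $\rho_s$.

A queue that is offered service independently in each slot with probability $1-e^{-y}$ has the standard mean delay

$$\mathcal D(y)=\frac{1-2\rho_s+\mathbb EX^2/\rho_s}{2\,(1-e^{-y}-C/R)}.\tag{5}$$

We set $\mathcal D(y)=\infty$ if the denominator is not positive. This is the slotted counterpart of [1, Proposition 1]. The function $\mathcal D$ is convex and nonincreasing.

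Throughout, $K$ denotes an absolute constant that may change between occurrences, and $A\lesssim B$ means $A\le KB$.

## III. Methodology and Coupling Tools

### A. Overall methodology

Every joint layout has $\mathbb EF_\infty(x)=N\mathcal E$. The best one can hope for is therefore to make $F_\infty$ nearly constant in space. We do this in two stages.

The first stage places the holes and clusters of different bands apart from each other. The second fills the remaining unit squares one at a time. In each square, every band receives points with the correct conditional law, but the bands are sampled jointly so that their effects nearly cancel. A final averaging step makes the result stationary.

### B. Separation of holes and clusters

Let $Q_u=u+[0,1)^2$ for $u\in\mathbb Z^2$, and let $\|\cdot\|$ be the maximum norm on $\mathbb Z^2$. For an integer $m\ge2$, put $\lambda=36\ln m$. A unit square is *regular* for a configuration if it contains at least 5 and at most $4\lambda$ points.

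**Lemma 1.** There is a coupling of PPPs $\Psi_1,\dots,\Psi_m$ of intensity $\lambda$ and labels $Z_v\in\{1,\dots,m\}$ such that, almost surely, the following hold for every $v\in\mathbb Z^2$.

(a) $Q_v$ is regular for every $\Psi_i$ with $i\ne Z_v$.

(b) For every integer $j\ge0$,

$$\sum_{i\ne Z_v}\ \sum_{\substack{\|u-v\|\le2^j\\ Q_u\text{ irregular for }\Psi_i}}\big(\lambda+\Psi_i(Q_u)\big)\lesssim\lambda(j+1)4^j.\tag{6}$$

*Proof.* See Appendix I. The argument uses domination by a product measure, in the spirit of [15]. ∎

### C. Balanced sampling

The next lemma is the Beck–Fiala rounding argument [16], run with mean-preserving steps as in the cube method [17]. We include the proof of the form we need.

**Lemma 2.** Let $\xi_1,\dots,\xi_N$ have prescribed laws, and let $V_n=V_n(\xi_n)\in\mathbb R^d$ satisfy $\|V_n\|_1\le\tau$, where $\tau>0$. The $\xi_n$ can be coupled so that $\|\sum_n(V_n-\mathbb EV_n)\|_\infty\le3\tau$ almost surely.

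*Proof.* Round each coordinate of $V_n$ toward zero to a multiple of $\tau/(2N)$. This changes each coordinate of the centered sum by at most $\tau$. Let $q_{n,w}$ be the probability that the rounded $V_n$ equals the vector $w$.

Suppose that $A>0$ of these finitely many weights lie strictly between 0 and 1. They involve at most $A/2$ indices $n$. Call a coordinate $i$ *heavy* if the sum of $|w_i|$ over the fractional weights exceeds $2\tau$. Fewer than $A/2$ coordinates are heavy. Hence some nonzero perturbation of the fractional weights preserves every $\sum_wq_{n,w}$ and every heavy coordinate of $\sum_{n,w}q_{n,w}w$.

Move along this perturbation or its negative until another weight reaches 0 or 1. Choose between the two directions so that the mean displacement is zero, and repeat. At the end one $w$ is selected for each $n$, with its original probability.

A coordinate stays fixed while it is heavy and changes by at most $2\tau$ afterwards. Finally, draw each $\xi_n$ conditionally on its selected rounded value. ∎

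With a fixed rule for choosing perturbations, this finite procedure depends measurably on its data.

### D. Stationarity

**Lemma 3.** Suppose a coupling of $N$ PPPs of intensity $\lambda_b$ almost surely satisfies a family of inequalities $\inf_xF_b(x)\ge A$, each with its own deterministic $\theta,\Omega,b,A$. Then some joint layout does so too.

*Proof.* Translate the tuple by an independent uniform vector in $[-T,T]^2$. The marginals do not change, so these laws are tight in the vague topology. Any subsequential limit as $T\to\infty$ is translation invariant and has the same marginals.

On infinite simple configurations each $r_j$ is continuous, and (1) is an infimum of continuous finite products. Thus $F_b(x)$ is upper semicontinuous in the tuple. The inequalities therefore define a closed, translation-invariant set, which retains probability one in the limit. ∎

## IV. Capacity-Delay Tradeoff Analysis

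### A. Useful lemmas

We parametrize the range by

$$b^2=\frac{\beta}{\lambda_b\sqrt\theta},\qquad\beta\ge1,\tag{7}$$

and write $a(\Omega)=\frac2\pi\arcsin^2\sqrt\Omega$.

**Lemma 4.** Let $M_k=\mathbb EP(0,\Phi)^k$. Then $\mathcal E=\sum_{k\ge1}\Omega^kM_k/k$, and for all $\theta>0$ and $0<\zeta<1$,

$$\frac{a(\Omega)}{\sqrt\theta\,(1+\theta^{-3/2})}\le\mathcal E\le\frac{a(\Omega)}{\sqrt\theta},\tag{8}$$

$$\mathbb E[P^k;\,r_1>b/2]\le e^{-\beta}M_k,\qquad\mathbb E[f;\,r_1>b/2]\le e^{-\beta}\mathcal E,\tag{9}$$

$$\mathcal E(\theta,\Omega)-\mathcal E(\theta,(1-\zeta)\Omega)\lesssim\sqrt{\zeta/\theta}.\tag{10}$$

*Proof.* The series comes from expanding the logarithm. The variable $w=\pi\lambda_br_1^2$ is exponential with mean one. Conditioning on it and using the generating functional of the PPP gives $\mathbb E[P^k;w>w_0]=M_ke^{-w_0/M_k}$, where, as in [9, Theorem 2],

$$\frac1{M_k}=1+\int_1^\infty\!\big[1-(1+\theta u^{-2})^{-k}\big]du=a_k\sqrt\theta+\int_0^1(1+\theta u^{-2})^{-k}du.$$

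Here

$$a_k=\int_0^\infty\!\big[1-(1+u^{-2})^{-k}\big]du=\pi k\binom{2k}k4^{-k}\ge\frac\pi2\sqrt k.$$

The integral over $[0,1]$ is at most $1/\theta$. The Taylor series of $\arcsin^2$ gives $\sum_k\Omega^k/(ka_k)=a(\Omega)$, which proves (8).

At $r_1=b/2$ we have $w/M_k\ge\pi^2\beta/8\ge\beta$, which proves (9). The left side of (10) is at most $\theta^{-1/2}\sum_kk^{-3/2}\min(1,k\zeta)\lesssim\sqrt{\zeta/\theta}$. ∎

Let $F_b^\zeta$ denote $F_b$ with $\Omega$ replaced by $(1-\zeta)\Omega$.

**Lemma 5.** Consider a greedy scheduler with range $b$ and a user at $x$ with $k$ other users within distance $2b$. If backlogged, the user is served whenever it has more than $k$ usable links of length at most $b$. Given all locations, the probability of having at most $k$ such links is at most

$$\zeta^{-k}\exp\big(-F_b^\zeta(x)\big),\qquad0<\zeta<1.\tag{11}$$

*Proof.* If the user is not served, maximality implies that all these links lead to BSs taken by distinct users within distance $2b$. This proves the first claim.

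The number $A$ of such links is a sum of independent indicators, so $\mathbb E\zeta^A=\exp(-F_b^\zeta(x))$. Markov's inequality gives (11). ∎

### B. General results for the capacity-delay tradeoff

**Proposition 1 (converse).** For every $\theta>0$, joint layout, scheduler and static user at $x$,

$$\mathbb E\rho_o(x)\ge e^{-N\mathcal E},\qquad\mathbb E\bar D(x)\ge\mathcal D(N\mathcal E).\tag{12}$$

Under independent siting, $\mathbb E\bar D(x)=\infty$ for every $N$ and every $C>0$.

*Proof.* The user's backlog is at least that of a queue served whenever some link is usable. Hence $\bar D(x)\ge\mathcal D(F_\infty(x))$, and Jensen's inequality gives both bounds.

Under independent siting there is, for every $k$, a positive probability that each band has $k+1$ BSs at distances between 1 and 2 from $x$ and none nearer. On this event $P\le(1+\theta/16)^{-k}$ in every band. For large $k$ this forces $\mathcal D(F_\infty(x))=\infty$. ∎

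Our main result shows that this elementary bound is nearly attained everywhere. From now on let

$$m=\lceil N/\sqrt\theta\rceil+2,\qquad\ell=\ln m.$$

**Proposition 2 (construction).** Let $N\ge1$, $\theta\ge1$, $\Omega\in(0,1]$ and $\beta\ge1$, with $b$ given by (7). There is a joint layout such that, almost surely,

$$\inf_{x\in\mathbb R^2}F_b(x)\ge(1-e^{-\beta})N\mathcal E-K\ell^8.\tag{13}$$

In particular, for $\beta=\ell$ we have $\sup_x\rho_o(x)\le\exp(-N\mathcal E+K\ell^8)$.

*Proof.* Appendix II proves (13). The last statement follows because $N\mathcal E/m\le\pi/2$ by (8). ∎

Call a set of users *$\kappa$-bounded* if every disc of radius $\lambda_b^{-1/2}$ contains at most $\kappa$ of them.

**Proposition 3 (tradeoff).** For $\theta\ge1$ there are a joint layout and a range $b$ with the following property. For static $\kappa$-bounded users and any greedy scheduler with range $b$, almost surely every user has

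$$\bar D(x)\le\mathcal D\big(N\mathcal E-K\ell^8-K\kappa\ell^2\big).\tag{14}$$

*Proof.* Put $\zeta=m^{-2}$ and apply Proposition 2 with $\beta=\ell$ and vacant probability $(1-\zeta)\Omega$. By (8) and (10), $F_b^\zeta\ge N\mathcal E-K\ell^8$ everywhere.

Since $b^2\le\ell/\lambda_b$, each user has $k\lesssim\kappa\ell$ other users within distance $2b$. The probability in Lemma 5 is therefore at most $\exp(-N\mathcal E+K\ell^8+K\kappa\ell^2)$.

The sufficient condition for service in that lemma involves only the current channels. Given the locations, it is independent across slots and independent of all arrivals. The user's backlog is at most that of a queue served only when this condition holds, and (5) applies to that queue. ∎

Fix $\theta\ge1$, $\Omega$ and $\kappa$. By (12) and (14), the worst user of a suitable layout with $N+O(\ln^8N)$ bands does at least as well as the average user of any $N$-band layout under any scheduler. This holds for every throughput $C$.

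### C. The special case of two bands

**Proposition 4.** Let $N=2$ and $b=8\lambda_b^{-1/2}$. There is a joint layout such that, almost surely, $F_b(x)\ge\Omega e^{-K\theta}$ for all $x$, $\theta>0$ and $\Omega$. Static $\kappa$-bounded users can then be scheduled with uniformly bounded mean delay whenever $C<R\,\Omega e^{-K\theta}/(K\kappa)$.

*Proof.* Rescale to intensity $36\ln2$, so that $b>\sqrt2$, and apply Lemma 1 with two processes. For $x\in Q_v$, consider the band $i\ne Z_v$. It has a BS within distance $\sqrt2$ of $x$. By (6), it has $O((j+1)4^j)$ BSs within distance $2^j$. Hence

$$-\ln P(x,\Psi_i)\le\theta\sum_{y\in\Psi_i}\min(1,4|x-y|^{-4})\le K\theta.$$

The first claim follows from $f\ge\Omega P$ and Lemma 3.

In each slot, let users draw independent uniform priorities. Allow a user to take a usable link of length at most $b$ if its priority is the highest within distance $2b$. No two users choose the same BS. Each user is offered service independently across slots with probability at least $\Omega e^{-K\theta}/(K\kappa)$, so (5) completes the proof. ∎

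By the last part of Proposition 1, one band is not enough.

## V. Capacity Limit and Scaling

Following [1, Section V], we now let users form a PPP of intensity $\lambda_u$ and take all of them to be backlogged. The capacity limit is the saturated throughput $R\varepsilon$, where $\varepsilon$ is the service probability of a typical user.

Let $C^{\max}_{\rm ind}$ be the supremum of $R\varepsilon$ over rates and schedulers under independent siting. Let $C^{\max}_{\rm opt}$ be the supremum taken also over joint layouts.

### A. Fixed bandwidth per band

**Proposition 5.** Fix $\Omega$, and let $N\to\infty$ with $\lambda_u/\lambda_b=o(N)$. Then

$$\frac{C^{\max}_{\rm ind}}W=2\log_2\frac{2\Omega N}{\pi\ln\ln N}+o(1),\tag{15}$$

$$\frac{C^{\max}_{\rm opt}}W=2\log_2\frac{2N\arcsin^2\sqrt\Omega}{\pi\ln\ln N}+o(1).\tag{16}$$

Greedy schedulers attain both expansions.

*Proof.* Let $a=2\Omega/\pi$ for (15) and $a=a(\Omega)$ for (16). Put $c_0=\ln\ln N$ and fix $\eta\in(0,1)$.

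*Upper bound.* Thresholds $\theta<N$ give $R/W\le\log_2(1+N)$ and can be ignored. For $\theta\ge N$, put $c=(1+\eta)aN/\sqrt\theta$. For large $N$ we have $\varepsilon\le1-e^{-c}$, by (4) in the first case and by (8) and (12) in the second. There are three ranges.

- If $c\ge(1-\eta)c_0$, then $R/W\le2\log_2(aN/c_0)+2\log_2\frac{1+\eta}{1-\eta}+o(1)$.
- If $1/\ln N\le c<(1-\eta)c_0$, then $R\varepsilon/W\le(2\log_2N+O(c_0))(1-(\ln N)^{\eta-1})$. This falls short of $2\log_2N$ by order $(\ln N)^\eta$.
- If $c<1/\ln N$, then $R\varepsilon/W\le cR/W=O(1)$.

*Lower bound.* Choose $\theta$ so that $aN/\sqrt\theta=(1+2\eta)c_0$. We can fix $\beta$ large and $\zeta$ small so that, for large $N$,

$$\mathbb E\exp(-F_b^\zeta(0))\le e^{-(1+\eta)c_0}.$$

Under independent siting, this holds because (9) bounds the left side by $(1-(1-\zeta)(1-e^{-\beta})\Omega p)^N$. For (16), it follows from (8) and Proposition 2 with vacant probability $(1-\zeta)\Omega$, since $\ell^8=O(\ln^8c_0)=o(c_0)$.

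The number $k$ in Lemma 5 is independent of the layout and is Poisson with mean $4\pi\beta\lambda_u/(\lambda_b\sqrt\theta)=o(c_0)$. Thus $\mathbb E\zeta^{-k}=e^{o(c_0)}$, and (11) gives $1-\varepsilon=o(1/\ln N)$. Therefore

$$R\varepsilon/W=2\log_2(aN/c_0)-2\log_2(1+2\eta)+o(1).$$

Letting $\eta\to0$ completes the proof. ∎

In this regime the per-band service probability in [1, Proposition 3] is $(1+o(1))\Omega p$. Maximizing that formula over $R$ therefore also gives (15).

**Corollary 1.** Under the assumptions of Proposition 5, the largest improvement over the maximum capacity of [1] obtainable by siting and scheduling is

$$W\left(4\log_2\frac{\arcsin\sqrt\Omega}{\sqrt\Omega}+o(1)\right).$$

### B. Fixed system bandwidth

If a unit bandwidth is divided among the bands, then $W=1/N$. Since (15) and (16) are normalized by $W$, they apply unchanged under the same assumption $\lambda_u/\lambda_b=o(N)$. The capacities and the gain are all divided by $N$.

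## VI. Numerical Results and Discussions

By (4) and (8), the ratio of the optimal outage exponent to the independent one tends to $\arcsin^2(\sqrt\Omega)/\Omega$ as $\theta\to\infty$. The table evaluates this ratio and the gain in Corollary 1.

| $\Omega$ | Limiting exponent ratio | Capacity gain divided by $W$ |
|---|---|---|
| 1/4 | $\pi^2/9\approx1.10$ | 0.27 |
| 1/2 | $\pi^2/8\approx1.23$ | 0.61 |
| 3/4 | $4\pi^2/27\approx1.46$ | 1.10 |
| 1 | $\pi^2/4\approx2.47$ | 2.61 |

Siting matters most when primary traffic is light. It can even out the geometry, but it has no effect on the randomness of vacancies.

The converse is also informative at moderate $N$. For $\Omega=1$ and $R/W=4$, we have $-\ln(1-p)\approx0.179$ and $0.398<\mathcal E<0.406$. A mean outage probability of $10^{-3}$ then takes 39 independent bands, and no joint layout reaches it with fewer than 18.

We do not claim that the construction approaches 18 bands in this example. Its constants are not optimized, and our error terms in Proposition 5 vanish slowly. The layout in Proposition 2 depends on the system parameters, and we do not know whether its remainder $K\ell^8$ can be replaced by a constant.

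## VII. Conclusions

In the interference-limited model with path loss exponent 4, the law of each band limits the multi-band outage exponent to $\mathcal E=\mathbb E[-\ln(1-\Omega P)]$. For $\theta\ge1$, a stationary layout with exactly Poisson bands attains this exponent at every location. This yields nearly matching delay bounds for static users of bounded local density, and the exact limiting capacity gain when the user-BS density ratio is $o(N)$. For such static users at low load, two suitably dependent Poisson bands already remove the infinite mean delay of independent siting.

## Appendix I: Proof of Lemma 1

We use two standard facts. Harris's inequality [18] says that, under a product measure, an increasing event and a decreasing event are negatively correlated. Strassen's theorem [19] says that stochastic domination of countable families of indicators can be realized by an almost surely ordered coupling.

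*Step 1: Exceptional squares.* Take one PPP of intensity $\lambda=36\ln m$. Call a unit square *sparse* if it has at most four points. This has probability at most $e^{4-(1-1/e)\lambda}\le m^{-12}$.

Call a dyadic square $B$ of side $2^j$, $j\ge0$, *crowded* if it has more than $4\lambda(j+1)4^j$ points. Given the set of sparse squares, the unit-square counts are independent. The exponential of each count has conditional mean at most $e^{2\lambda}$. Hence the conditional probability that $B$ is crowded is at most

$$q_j=e^{-2\lambda(j+1)4^j}=\big(m^{-8(j+1)}\big)^{9\cdot4^j}.$$

By the Borel–Cantelli lemma, every crowded square lies in a maximal crowded square.

*Step 2: Domination.* We claim that the indicators of sparse squares and of maximal crowded squares are jointly dominated by independent Bernoulli variables with parameters $m^{-12}$ and $q_j$.

First restrict attention to the four squares of side $2^J$ adjacent to the origin, and ignore larger ancestors. Reveal the sparse indicators. Then reveal the maximal-crowded indicators in decreasing order of size.

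When $B$ is reached, its indicator is zero if an ancestor has indicator one. Otherwise, the history consists of the sparse set, an event determined by counts outside $B$, and the event that no ancestor of $B$ is crowded. With the outside counts fixed, the last event is decreasing in the counts inside $B$. Harris's inequality therefore bounds the conditional probability that $B$ is crowded by $q_j$.

Sequential coupling gives the domination for finite $J$. Letting $J\to\infty$ proves the claim, and Strassen's theorem realizes it by a coupling.

*Step 3: Labels.* Let $3B$ be the union of $B$ and its eight neighbors of equal size. Write the Bernoulli variable of $B$ as a product of $9\cdot4^j$ independent Bernoulli variables with parameter $m^{-8(j+1)}$. Attach one factor to each unit square of $3B$.

*Flag* a unit square if one of its attached factors, or the variable dominating its sparse indicator, equals one. Flags are independent, and each has probability at most

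$$m^{-12}+9\sum_{j\ge0}m^{-8(j+1)}\le1/m.$$

Add independent flags to make this probability exactly $1/m$.

Now draw independent uniform labels $Z_v$. For each $i$, draw $\Psi_i$ from the conditional law of the PPP given that its flag set is $\{v:Z_v=i\}$. Each $\Psi_i$ is a PPP. Its sparse squares have label $i$, and so does all of $3B$ for each of its maximal crowded squares $B$. This proves (a).

*Step 4: Counting.* Fix $v$ and $j$, and let $B_0$ be the dyadic square of side $2^j$ containing $Q_v$. All squares in (6) lie in $3B_0$. Each is irregular for at most one $i$, so the terms $\lambda$ and the sparse squares contribute $O(\lambda4^j)$.

Consider a crowded unit square in $3B_0$ for some $i\ne Z_v$, and let $B$ be the maximal crowded square containing it. The side of $B$ is $2^k$ with $k<j$, since otherwise $Q_v\subset3B$ and $Z_v=i$. Thus $B\subset3B_0$. Its parent is not crowded, so

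$$\Psi_i(B)\le4\lambda(k+2)4^{k+1}\le16\lambda(j+1)|B|.$$

These squares $B$ are pairwise disjoint, by maximality for equal $i$ and by the labels for different $i$. Summing their areas proves (6). ∎

## Appendix II: Proof of Proposition 2

Rescale the plane so that the BS intensity is $\lambda=36\ell$. Put

$$\sigma=\theta^{-1/4},\qquad h=\frac\sigma{10m\lambda},\qquad\omega(r)=(1+r/\sigma)^{-4}.$$

Then $b=\sigma\sqrt{\beta/\lambda}\ge10h$, and

$$N\sigma^2\le m,\qquad\lceil N/m\rceil\sigma^2\le2,\qquad\mathcal E\lesssim\sigma^2,\qquad\ln(\sigma/h)\lesssim\ell.\tag{17}$$

### Step 1: Place the defects

The *defect pattern* of a configuration is its list of irregular squares together with their points. Given this pattern, the regular squares of a PPP are independent. Their common law $\nu$ is the Poisson law conditioned on regularity.

Divide the bands into $m$ classes of size at most $\lceil N/m\rceil$. Give each band $n$ of class $i$ the defect pattern of $\Psi_i$ from Lemma 1, and denote it by $\delta_n$. The regular squares will be filled in Step 5.

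The *block* at $v$ consists of the 25 squares with $\|u-v\|\le2$. A band is *eligible* at $v$ if its class is not a label of any square in this block. An eligible band has a regular block, and at most $25\lceil N/m\rceil$ bands are ineligible.

For a pattern $\delta$, let $\delta(Q_u)$ be its point count in $Q_u$, and put

$$J_v(\delta)=\sum_{\substack{\|u-v\|\ge3\\Q_u\text{ irregular}}}\frac{\lambda+\delta(Q_u)}{\|u-v\|^4}.$$

Summing (6) over dyadic annuli and using (17) gives

$$\sum_{n\text{ eligible at }v}J_v(\delta_n)\lesssim\ell\sigma^{-2}.\tag{18}$$

Let $U_v$ be the union of the squares with $\|u-v\|\le L$, where $L=K_0m$ and $K_0$ is a sufficiently large absolute integer. Again by (6), however the regular squares are filled, every eligible band satisfies

$$\sum_{y\in\Phi_n\setminus U_v}|x-y|^{-4}\le K\ell L^{-2}\ln L\le1/m,\qquad x\in\bar Q_v.\tag{19}$$

### Step 2: A local lower bound for $f$

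Let $\phi$ have a regular block at $v$, and let $z\in\bar Q_v$. Write $r_j$ for the ordered distances from $z$ to $\phi\cap U_v$, and put $\bar r_j=(r_j^2+h^2)^{1/2}$. The nearest BS lies in the block.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $[0,0.6]$ and to 0 on $[0.9,\infty)$. With $\psi(s)=-\ln(1-\Omega e^{-s})$, define

$$t=e^{1/m}\theta\bar r_1^4,\qquad s=\frac tm+\sum_{j\ge2}\ln\Big(1+\frac t{\bar r_j^4}\Big),\qquad g_v(z,\phi)=\chi(\bar r_1/b)\,\psi(s).$$

For an eligible band and $x,z\in\bar Q_v$ with $|x-z|\le h/(4m)$, we have

$$f(x,\Phi_n)\mathbf 1\{r_1(x,\Phi_n)\le b\}\ge g_v(z,\Phi_n).\tag{20}$$

Indeed, $r_1/r_j\le\bar r_1/\bar r_j$, and each $\ln\bar r_j$ is $1/(2h)$-Lipschitz. The factor $e^{1/m}$ therefore covers the move from $x$ to $z$. By (19), the term $t/m$ covers the BSs outside $U_v$. Thus $-\ln P(x,\Phi_n)\le s$. Finally, $g_v>0$ implies $r_1(x,\Phi_n)\le0.9b+h\le b$.

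We also need bounds on $\psi$. Since $Q_v$ has at least five points, $\bar r_j^4\le9$ for $j\le5$. Hence $s-t/m\ge4\ln(1+t/9)$. For every $y\ge4\ln(1+t/9)$,

$$\psi(y)\lesssim\ell\,\omega(r_1),\qquad(y+t)\,y^k|\psi^{(k+1)}(y)|\lesssim\omega(r_1)\quad(k=0,1,2).\tag{21}$$

For the first bound, use $\psi(y)\le\ln(1+9/t)$ and $t\ge\max(h,r_1)^4/\sigma^4$. For the second, the series for $\psi$ gives

$$y^k|\psi^{(k+1)}(y)|\le\sum_{i\ge1}(iy)^ke^{-iy}\lesssim(e^{y/2}-1)^{-1}.$$

Then use $e^{y/2}-1\ge(t/9)(1+t/9)$ and $y/(e^{y/2}-1)\le2e^{-y/4}$.

### Step 3: The conditional means

Fix $z\in\bar Q_v$. For a pattern $\delta$ with a regular block at $v$, let $G(\delta)$ be the mean of $g_v(z,\cdot)$ when the regular squares are filled independently from $\nu$.

Couple this configuration with one for the empty pattern, using the same points in the common regular squares. The two values of $s$ differ by $O(tJ_v(\delta))$. By (21), the two values of $g_v$ differ by $O(\omega(r_1)J_v(\delta))$. The intensity under $\nu$ is at most $4\lambda$, so $\mathbb E\omega(r_1)\le4\lambda\int\omega(|y|)dy\lesssim\ell\sigma^2$. Therefore

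$$|G(\delta)-G(\varnothing)|\lesssim\ell\sigma^2J_v(\delta).\tag{22}$$

We next compare $G(\varnothing)$ with $\mathcal E$, which takes three estimates. Let $\Phi$ be a PPP and let $H$ be the event that its block is regular. Let $H'$ be the event that some square of the block has at most 4 or more than $4\lambda-1$ points. The exponential bounds of Appendix I give $\mathbb P(H')\lesssim m^{-12}$.

First, the Cauchy–Schwarz inequality gives $\mathbb EJ_v\lesssim\ell m^{-6}$ for the pattern of $\Phi$. Averaging (22) over $H$ yields

$$G(\varnothing)\ge\mathbb E[g_v(z,\Phi);H]-K\ell^2\sigma^2m^{-6}.$$

Second, work on $H\cap\{r_1\le b/2\}$, where $\chi(\bar r_1/b)=1$. Put $s_0=-\ln P(z,\Phi)$ and $\tau=t/(\theta r_1^4)\ge1$. Concavity of the logarithm gives $s-t/m\le\tau s_0$. By (21) and $y|\psi'(y)|\le e^{-y/2}$,

$$g_v\ge\psi(\tau s_0)-K\omega(r_1)/m\ge f-e^{-s_0/2}\ln\tau-K\omega(r_1)/m.$$

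On $H$ we have $s_0\ge4\ln(1+\theta r_1^4/4)$, so $e^{-s_0/2}\lesssim\omega(r_1)$. Also $\ln\tau\le1/m+4h/r_1$. The expected loss from replacing $f$ by $g_v$ on this event is therefore at most

$$K\lambda\int\omega(|y|)\Big(\frac1m+\frac h{|y|}\Big)dy\lesssim\frac{\ell\sigma^2}m.$$

Third, $f\le\ln(1+\sigma^4r_2^4/r_1^4)$, where distances now refer to all of $\Phi$. The Mecke formula [20] states that $\mathbb E\sum_{y\in\Phi}u(y,\Phi)=\lambda\int\mathbb Eu(y,\Phi\cup\{y\})dy$ for $u\ge0$. Applying it to the nearest BS gives

$$\mathbb E[f;H^c]\le\lambda\,\mathbb E\Big[\mathbf 1_{H'}\!\int\ln\Big(1+\frac{\sigma^4r_1^4}{|y|^4}\Big)dy\Big]=\pi^2\lambda\sigma^2\,\mathbb E[r_1^2;H']\lesssim\sigma^2m^{-6}.$$

Together with (9), these estimates give $G(\varnothing)\ge(1-e^{-\beta})\mathcal E-K\ell\sigma^2/m$. Combining this with (17), (18) and (22), we obtain

$$\sum_{n\text{ eligible at }v}G(\delta_n)\ge(1-e^{-\beta})N\mathcal E-K\ell^2.\tag{23}$$

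### Step 4: The influence of one square

Let $\Gamma_j$ be the grid of mesh $2^{-j}$ in $\bar Q_v$, and let $\Pi_j$ be bilinear interpolation from this grid. Let $j_0$ and $j_1$ be the least integers with $2^{-j_0}\le\sigma$ and $2^{-j_1}\le h/(4m)$. Then $j_0\ge0$ and $j_1-j_0\lesssim\ell$.

For a function $\Delta$ on $\bar Q_v$, let $T_v\Delta$ be its vector of standard hierarchical coefficients. This vector lists the values of $\Delta$ on $\Gamma_{j_0}$ and the values of $\Delta-\Pi_j\Delta$ on $\Gamma_{j+1}$ for $j_0\le j<j_1$. Interpolation is an averaging operation, so

$$\max_{\Gamma_{j_1}}|\Delta|\lesssim\ell\,\|T_v\Delta\|_\infty.\tag{24}$$

**Claim.** Let $Y$ have at most $100\lambda$ points, and let $r$ denote distance to $Y$. Suppose that $\Delta$ is continuous on $\bar Q_v$ and smooth within each Voronoi cell of $Y$, with $|\nabla^k\Delta|\le r^{-k}\omega(r)$ for $k=0,1,2$. Then $\|T_v\Delta\|_1\lesssim\ell^4$.

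*Proof of the claim.* The mesh of $\Gamma_{j_0}$ is comparable to $\sigma$, so its values contribute $O(1)$ per point of $Y$.

Now fix a level $j$ and put $d=2^{-j}$. There are $O(\ell)$ grid cells within distance $d$ of $Y$, and each contributes $O(1)$. A grid cell at distance $r\ge d$ from $Y$ contributes $O((d/r)^2\omega(r))$ if it meets no Voronoi edge, by the second-derivative bound. If it meets an edge, it contributes $O((d/r)\omega(r))$, by continuity and the gradient bound.

For each $y\in Y$, there are $O(4^i)$ cells at distance between $2^id$ and $2^{i+1}d$ from $y$. Only $O(2^i)$ of them meet a given edge. A planar Voronoi diagram with $O(\ell)$ sites has $O(\ell)$ edges. These cells therefore contribute at most

$$K\ell^2\sum_{i\ge0}\omega(2^id)\lesssim\ell^2\big(1+\ln(\sigma/d)\big)\lesssim\ell^3.$$

Summing over the $O(\ell)$ levels proves the claim.

Now let $\phi$ and $\phi'$ have regular blocks at $v$ and differ only in a square $Q_u$ that is regular for both. Put $\Delta=g_v(\cdot,\phi)-g_v(\cdot,\phi')$, which vanishes if $\|u-v\|>L$. We show that

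$$\|T_v\Delta\|_1\lesssim\ell^5(1+\|u-v\|)^{-4}.\tag{25}$$

Within a Voronoi cell, index the terms of $s$ by the interfering BSs. For every BS $y$, the $k$th derivatives of $\ln(|z-y|^2+h^2)$ are $O(\bar r_1^{-k})$ for $k=1,2$. The functions $e^w$ and $\ln(1+e^w)$ dominate their own first two derivatives. It follows that each term $S$ of $s$, including $t/m$, satisfies $|\nabla^kS|\lesssim\bar r_1^{-k}S$. So does every nonnegative combination of such terms. Also $|\nabla^k\chi(\bar r_1/b)|\lesssim\bar r_1^{-k}$.

By the chain rule and (21), $|\nabla^kg_v|\lesssim\ell\,r_1^{-k}\omega(r_1)$ for $k=0,1,2$. The claim, with $Y$ the points in the block, gives $\|T_vg_v\|_1\lesssim\ell^5$ for each configuration. This proves (25) when $\|u-v\|\le2$.

When $\|u-v\|\ge3$, the two configurations have the same $Y$ and the same $t$. Let $s$ and $s'$ be their respective sums, and put $s_w=ws+(1-w)s'$. Then

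$$\Delta=\chi(\bar r_1/b)\,(s-s')\int_0^1\psi'(s_w)\,dw.$$

The difference $s-s'$ involves at most $8\lambda$ terms, each of size $O(t\|u-v\|^{-4})$. Using (21) for the second bound, we get

$$|\nabla^k(s-s')|\lesssim\ell\,t\,\|u-v\|^{-4}\bar r_1^{-k},\qquad|\nabla^k\psi'(s_w)|\lesssim t^{-1}\bar r_1^{-k}\omega(r_1).$$

The product rule gives $|\nabla^k\Delta|\lesssim\ell\|u-v\|^{-4}r_1^{-k}\omega(r_1)$, and the claim yields (25).

### Step 5: Fill the regular squares

Enumerate $\mathbb Z^2$ in any fixed order. At the turn of $u$, we choose the contents $\xi_n$ of $Q_u$ for all bands in which this square is regular.

For a band $n$ eligible at $v$, consider the mean of $T_vg_v(\cdot,\Phi_n)$ with its unfilled regular squares integrated independently against $\nu$. Let $D_{n,u,v}$ be the change in this mean caused by fixing $\xi_n$. Set $D_{n,u,v}=0$ if the band is ineligible at $v$ or if $Q_u$ is one of its defects.

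Given the past, $D_{n,u,v}$ is a function of $\xi_n$ with $\nu$-mean zero. It is an average of vectors of the form (25). Hence the finite-dimensional vector

$$V_n=\big((1+\|u-v\|)^2D_{n,u,v}\big)_{v:\,\|u-v\|\le L}$$

satisfies

$$\|V_n\|_1\lesssim\ell^5\sum_{\|w\|\le L}(1+\|w\|)^{-2}\lesssim\ell^6.$$

Use Lemma 2 to draw the $\xi_n$ jointly, each with law $\nu$. Then, for every $v$,

$$\Big\|\sum_nD_{n,u,v}\Big\|_\infty\lesssim\ell^6(1+\|u-v\|)^{-2}.\tag{26}$$

Each $\xi_n$ has law $\nu$ conditionally on all defect patterns and all earlier choices. Thus the regular squares of any single band are independent with law $\nu$ given its pattern, and every $\Phi_n$ is exactly a PPP.

For fixed $v$, only the finitely many turns with $\|u-v\|\le L$ matter, and their increments telescope. Summing (26) over these turns gives $O(\ell^7)$. By (24), for every $z\in\Gamma_{j_1}$,

$$\Big|\sum_{n\text{ eligible at }v}\big(g_v(z,\Phi_n)-G(\delta_n)\big)\Big|\lesssim\ell^8,$$

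where $G$ is evaluated at this $z$.

Every $x\in Q_v$ is within $h/(4m)$ of such a grid point, and ineligible bands contribute nonnegative terms to $F_b(x)$. Equations (20) and (23) therefore give (13), almost surely for all $v$ at once. Lemma 3 makes the layout stationary, and undoing the rescaling completes the proof. ∎

## References

[1] L. Chen, C. Liu, X. Hong, C.-X. Wang, J. Thompson, and J. Shi, "Capacity and delay tradeoff of secondary cellular networks with spectrum aggregation," arXiv:1612.08778, 2016.

[2] J. G. Andrews, F. Baccelli, and R. K. Ganti, "A tractable approach to coverage and rate in cellular networks," *IEEE Trans. Commun.*, vol. 59, 2011.

[3] X. Lin, J. G. Andrews, and A. Ghosh, "Modeling, analysis and design for carrier aggregation in heterogeneous cellular networks," arXiv:1211.4041, 2012.

[4] R. Jurdi, A. K. Gupta, J. G. Andrews, and R. W. Heath Jr., "Modeling infrastructure sharing in mmWave networks with shared spectrum licenses," arXiv:1709.05741, 2017.

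[5] C. Stegehuis and L. Weedage, "Resource and location sharing in wireless networks," arXiv:2304.11881, 2023.

[6] M. Haenggi, "A versatile dependent model for heterogeneous cellular networks," arXiv:1305.0947, 2013.

[7] N. Deng, W. Zhou, and M. Haenggi, "A heterogeneous cellular network model with inter-tier dependence," in *Proc. IEEE GLOBECOM*, 2014.

[8] T. C. Brown, B. W. Silverman, and R. K. Milne, "A class of two-type point processes," *Z. Wahrsch. Verw. Gebiete*, vol. 58, 1981.

[9] M. Haenggi, "The meta distribution of the SIR in Poisson bipolar and cellular networks," arXiv:1506.01644, 2015.

[10] N. S. Ramesan and F. Baccelli, "How wireless queues benefit from motion: An analysis of the continuum between zero and infinite mobility," arXiv:2010.11749, 2020.

[11] K. Feng and F. Baccelli, "Spatial network calculus and performance guarantees in wireless networks," *IEEE Trans. Wireless Commun.*, vol. 23, 2024.

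[12] K. Feng, F. Baccelli, and C. Rosenberg, "Performance guarantees of cellular networks with hardcore regulation and scheduling," arXiv:2602.01802, 2026.

[13] B. Wang and R. Wang, "The complete mixability and convex minimization problems with monotone marginal densities," *J. Multivariate Anal.*, vol. 102, 2011.

[14] K.-L. Besser and E. A. Jorswieck, "Reliability bounds for dependent fading wireless channels," *IEEE Trans. Wireless Commun.*, vol. 19, 2020.

[15] T. M. Liggett, R. H. Schonmann, and A. M. Stacey, "Domination by product measures," *Ann. Probab.*, vol. 25, 1997.

[16] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, 1981.

[17] J.-C. Deville and Y. Tillé, "Efficient balanced sampling: The cube method," *Biometrika*, vol. 91, 2004.

[18] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

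[19] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.

[20] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
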